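# The Exact Error of the Central Limit Theorem for Arbitrarily Many Partial Sums of a Linear Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the joint law of $m$ consecutive partial sums, each of length $q$, of a short or long memory linear process is from the Gaussian law. If the first nonzero cumulant of the innovations beyond the variance has order $r$, the relative entropy is asymptotic to an explicit constant times $m/q^{r-2}$, uniformly in $m\ge1$. The sums are jointly Gaussian in total variation if and only if $m=o(q^{r-2})$, and we find the limiting distance at this threshold. These results follow from an entropic central limit theorem for linear forms that has an exact leading term and holds in every dimension. It requires a mild condition on the density, and $2r-2$ moments, which is optimal. Strong memory removes the scaled skewness of a single sum, but we show that it has no such effect on the whole sequence of sums.

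## 1 Introduction

Summation brings data closer to normality, and skewness is the usual indicator of the distance that remains. Nasari and Ould-Haye (2020) showed that the skewness of a sum of $q$ terms of a linear process with memory parameter $d$ behaves like $k(d)/\sqrt q$, and they proposed it as a gauge for the error of the central limit theorem. Many procedures use more than one sum. Batch means, aggregated variance estimators and models for temporally aggregated data cut a sample of size $n$ into $m=n/q$ blocks, and the block sums are often treated as jointly Gaussian. For fixed $m$ this is justified by the invariance principle of Davydov (1970), and Edgeworth expansions are available in fixed dimension (cf. Faÿ, Moulines and Soulier (2004) and Faÿ (2010)). For i.i.d. data the block sums are independent, so the problem reduces to $m=1$, where Bobkov, Chistyakov and Götze (2013) found the exact behaviour of the relative entropy. For dependent data there is no such reduction. Entropic bounds in growing dimension have been obtained under a spectral gap or log-concavity (cf. Bubeck and Ganguly (2018), Courtade, Fathi and Pananjady (2019), and Eldan, Mikulincer and Zhai (2020)). These assumptions force exponential tails, and the results are upper bounds.

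In this paper we find the leading term of the error with no restriction on $m$. For skewed innovations, the relative entropy is asymptotic to one twelfth of the multivariate skewness of the vector of sums. Section 2 gives the general result on linear forms (Theorem 1). Section 3 gives the result for partial sums (Theorem 2) and describes the effect of memory. Section 4 contains numerical values, and Section 5 contains the proofs.

## 2 Relative entropy of linear forms in any dimension

For a random vector $Y$, let $D(Y)$ be the relative entropy of its law with respect to the Gaussian law with the same mean and covariance. Let $\mathrm{TV}(Y)\in[0,1]$ be the total variation distance between these two laws. Both quantities are invariant under invertible affine maps. We write $\Phi$ for the standard normal distribution function.

Throughout, $\varepsilon$ and $\varepsilon_i$, $i\in\mathbb Z$, are i.i.d. with mean 0, variance 1 and cumulants $\kappa_k$. For an integer $r\ge3$ we use the following condition.

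**(C$_r$)** We have $E|\varepsilon|^{2r-2}<\infty$ and $\kappa_k=0$ for $3\le k<r$. Moreover $D(\varepsilon)<\infty$, and the density of $\varepsilon$ is bounded away from zero on some interval.

For $r=3$ no cumulant is required to vanish. The requirements on the density hold for all bounded piecewise continuous densities and for all standardized gamma laws.

Let $u_i\in\mathbb R^m$ be nonrandom vectors such that
$$\sum_i u_iu_i^{\top}=I_m,\qquad \sup_i|u_i|^2\le\delta\le1,\tag{1}$$
and put
$$Y=\sum_iu_i\varepsilon_i,\qquad \tau^2=\frac{\kappa_r^2}{r!}\sum_{i,j}(u_i\cdot u_j)^r .$$
The number $r!\,\tau^2$ is the sum of the squares of all joint cumulants of $Y$ of order $r$. For $r=3$ it is the multivariate skewness of Mardia (1970). Since $\sum_{i,j}(u_i\cdot u_j)^2=m$, we have $r!\,\tau^2\le\kappa_r^2m\delta^{r-2}$.

**Theorem 1.** *Assume* (C$_r$).

*(i) There is a bounded function $\omega$, depending only on $r$ and the law of $\varepsilon$, with $\omega(\delta)\to0$ as $\delta\to0$, such that for every $m\ge1$ and every array satisfying (1),*
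$$\Big|D(Y)-\frac{\tau^2}{2}\Big|\le\omega(\delta)\,m\,\delta^{r-2}.$$
*In particular $D(Y)\le Cm\delta^{r-2}$.*

*(ii) Along any sequence of arrays with $\delta\to0$ and $m\delta^{r-2}=O(1+\tau^2)$,*
$$\mathrm{TV}(Y)=2\Phi(\tau/2)-1+o(1).$$

**Remark 1.** For $m=1$ and $q$ equal weights, (i) gives the term $\kappa_r^2/(2\,r!\,q^{r-2})$ of Bobkov, Chistyakov and Götze (2013), under the same moment condition. They do not need a lower bound on the density, and we do not know whether it can be dropped here.

For general $m$, Zamir and Feder (1993) proved $D(Y)\le mD(\varepsilon)$. For $N$ innovations with a spectral gap, Theorem 3 of Bubeck and Ganguly (2018) gives
$$D(Y)\le Cm\Big(\delta+N\max_{i\ne j}(u_i\cdot u_j)^2\Big).$$
Under (C$_r$), Theorem 1 needs no spectral gap and has no off-diagonal term. It also gives the faster rates for $r>3$ and the leading constant.

## 3 Joint normality of partial sums of linear processes

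Consider
$$X_t=\mu+\sum_{i\ge0}a_i\varepsilon_{t-i}.$$
In the short memory case, $d=0$, we assume $\sum|a_i|<\infty$ and $\sum a_i\ne0$. In the long memory case, $0<d<1/2$, we assume $a_i\sim c_0i^{d-1}$ with $c_0>0$. We also assume that, for some $c>0$,
$$\Big|\sum_{l\ge0}a_le^{\mathrm il\lambda}\Big|\ge c|\lambda|^{-d}\quad\text{for almost all $\lambda$ near }0.\tag{2}$$
Condition (2) is automatic when $d=0$, and it holds for causal invertible FARIMA processes. For a sample of size $n=mq$, let
$$S=(S_1,\dots,S_m),\qquad S_k=X_{(k-1)q+1}+\dots+X_{kq}.$$

Let $g(x)=(1-x)_+^d-(-x)_+^d$, read as the indicator of $[0,1)$ when $d=0$. Let $K_m(x,y)$ be the kernel of the orthogonal projection of $L^2(\mathbb R)$ onto the span of $g(\cdot-k)$, $0\le k<m$. Up to reflection, this span consists of fractional splines in the sense of Unser and Blu (2000). Define
$$C_{r,m}(d)=\frac1m\iint K_m(x,y)^r\,dx\,dy.$$

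**Theorem 2.** *Assume* (C$_r$) *with $\kappa_r\ne0$, and the above conditions on $(a_i)$. As $q\to\infty$, uniformly in $m\ge1$,*
$$D(S)\sim\frac{\kappa_r^2}{2\,r!}\,C_{r,m}(d)\,\frac{m}{q^{r-2}},\qquad \mathrm{TV}(S)=2\Phi\Big(\sqrt{D(S)/2}\Big)-1+o(1).$$

The next result describes the constants.

**Proposition 1.** *Each $C_{r,m}(d)$ is positive, and $C_r(d)=\lim_{m\to\infty}C_{r,m}(d)$ exists. The function $C_r$, given by formula (14) below, extends to a continuous and strictly positive function on $[0,1/2]$. Moreover $C_r(0)=1$ and, with an absolute constant $v<0.73$,*
$$C_r(d)=1+r(r-2-v)\,d^2+o(d^2)\qquad\text{as }d\to0.$$

Theorem 2 and Proposition 1 immediately give the threshold for joint normality.

**Corollary 1.** *Under the assumptions of Theorem 2, if $q\to\infty$ and $n/q^{r-1}\to\lambda\in[0,\infty]$, then*
$$\mathrm{TV}(S)\to2\Phi\left(\frac{|\kappa_r|}{2}\sqrt{\frac{\lambda\,C_r(d)}{r!}}\right)-1.$$
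*In particular, $\mathrm{TV}(S)\to0$ if and only if $n=o(q^{r-1})$.*

**Remark 2.** For skewed innovations the critical block length is $\sqrt n$, whatever the memory. If $q/\sqrt n\to\infty$, every test or confidence interval computed from $S$ has asymptotically the same level or coverage as for Gaussian data. If $q/\sqrt n\to0$, the two laws of $S$ are asymptotically singular.

**Remark 3.** We have $C_{r,1}(d)=(\int g^r)^2/(\int g^2)^r$. Hence $\kappa_3^2C_{3,1}(d)=k(d)^2$, where $k(d)$ is the limiting scaled skewness of Nasari and Ould-Haye (2020), and a single sum with skewed innovations has $D(S_1)\sim k(d)^2/(12q)$. They observed that $k(d)\to0$ as $d\to1/2$, and read this as faster symmetrization under long memory. Proposition 1 shows that the effect disappears when $m\to\infty$, since $C_3(d)$ stays away from zero. For small $d>0$ it is reversed: $C_3(d)>1$, so the aggregated series is further from Gaussian than under short memory.

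**Remark 4.** The exponent $2r-2$ in (C$_r$) cannot be lowered. Take $X_t=\varepsilon_t$ with $P(|\varepsilon|>x)\sim cx^{-\gamma}$, where $r<\gamma<2r-2$. Take $m=\lceil q^\beta\rceil$ with $\gamma/2-1<\beta<r-2$. Considering one large summand gives $P(|S_1|>q^{1/2+\eta})\ge c'q^{1-\gamma(1/2+\eta)}$ for $\eta>0$. For small $\eta$, therefore, $\max_k|S_k|>q^{1/2+\eta}$ with probability tending to one. The Gaussian probability of this event tends to zero. Thus $\mathrm{TV}(S)\to1$ although $m=o(q^{r-2})$.

## 4 Numerical illustrations

Table 1 evaluates the limit in Corollary 1 for three standardized innovation laws. The values apply to every short memory process of Section 3, because $C_r(0)=1$.

*Table 1. Limit of $\mathrm{TV}(S)$ when $n/q^{r-1}\to\lambda$ and $d=0$.*

| Innovations | $r$ | $\kappa_r$ | Critical $q$ | $\lambda=0.1$ | $\lambda=1$ | $\lambda=10$ |
|---|---|---|---|---|---|---|
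| Exponential | 3 | $2$ | $n^{1/2}$ | 0.10 | 0.32 | 0.80 |
| Laplace | 4 | $3$ | $n^{1/3}$ | 0.08 | 0.24 | 0.67 |
| Uniform | 4 | $-6/5$ | $n^{1/3}$ | 0.03 | 0.10 | 0.30 |

## 5 Proofs

### 5.1 Proof of Theorem 1

Constants $C$ may depend on the law of $\varepsilon$, on $r$ and on other fixed integers, but never on $m$, $\delta$ or the array. Terms $o(\cdot)$ refer to $\delta\to0$ and are uniform in $m$ and the array. Discard the zero vectors, and put $e_i=u_i/|u_i|$ and $\Omega=m\delta^{r-2}$. From (1),
$$\sum_i|u_i|^2=m,\qquad\sum_i(u_i\cdot y)^2=|y|^2,\qquad\Big|\sum_ic_iu_i\Big|^2\le\sum_ic_i^2.\tag{3}$$

Let $G$ be an independent standard Gaussian vector. For $0<t<1$ put $s=\sqrt{1-t^2}$ and $Y_t=tY+sG$. Let $p_t$ be the density of $Y_t$, and define
$$\xi_t=Y_t+\nabla\log p_t(Y_t),\qquad J(t)=E|\xi_t|^2=E|\nabla\log p_t(Y_t)|^2-m.$$
De Bruijn's identity (cf. Barron (1986)) states that
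$$D(Y)=\int_0^1J(t)\,\frac{dt}t.\tag{4}$$
We shall write $\xi_t$ as a sum with one term for each innovation and expand each term separately. The expansion needs smoothness of $p_t$ in only one direction at a time, which is why the dimension does not enter.

We use the splitting of a density into a smooth part and a remainder, as in Bally and Caramellino (2016). Write the density of $\varepsilon$ as
$$f=\alpha\chi+(1-\alpha)f_1,\qquad 0<\alpha\le1/2,$$
where $\chi$ is an affine image of the density proportional to $\exp(-1/(1-x^2))1_{|x|<1}$. Every positive power of $\chi$ is Lipschitz, and all derivatives of $\log\chi$ have all moments under $\chi$. Since $f_1\le2f$, the density $f_1$ has finite variance and entropy.

Choose a finite set $\mathcal F$ with $\sum_{j\notin\mathcal F}|u_j|^2\le2\delta$. It can be chosen to omit any one prescribed index. Form $T\subset\mathcal F$ by including each index independently with probability $\alpha$. We may assume that, given $T$, the $\varepsilon_j$ are independent, with density $\chi$ on $T$, $f_1$ on $\mathcal F\setminus T$, and $f$ elsewhere.

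**Lemma 1.** *Fix an integer $M\ge1$. Every unit vector $e$ can be written as $e=\sum_{j\in T}w_ju_j+z$, where $w$ and $z$ are functions of $T$ and*
$$\sum_j w_j^2\le C,\qquad\max_j|w_j|\le C\sqrt\delta,\qquad E|z|^2\le C\delta^M.$$

*Proof.* Let $A_j=u_ju_j^\top$ and $R=I_m-\alpha^{-1}\sum_{j\in T}A_j$, so that $\|R\|\le1/\alpha$. Put
$$z=R^Me,\qquad w_j=\alpha^{-1}u_j\cdot\sum_{l=0}^{M-1}R^le.$$
The decomposition and the bounds on $w$ follow from the geometric sum and (3). It remains to prove $\|ER^{2M}\|\le C\delta^M$.

Write $R=R_0+\sum_{j\in\mathcal F}\eta_jA_j$, where $R_0$ is nonrandom, $\|R_0\|\le2\delta$, and the $\eta_j$ are i.i.d., bounded and centered. Expand $R^{2M}$ and express the moments of the $\eta_j$ through cumulants. We obtain a bounded number of terms with bounded coefficients. In each term, the positions not occupied by $R_0$ are partitioned into blocks of size at least two, and each block carries one freely summed index $j$.

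We factorize such a term as in proofs of operator Khintchine inequalities (cf. Buchholz (2001)). Attach to each block a copy of $\mathbb R^{\mathcal F}$ with orthonormal basis $(\mathbf b_j)$, and read the product from right to left.

- At the first position of a block, apply $y\mapsto\sum_jA_jy\otimes\mathbf b_j$.
- At an intermediate position, apply $\sum_jA_j\otimes\mathbf b_j\mathbf b_j^\top$.
- At the last position, apply the adjoint of the first map.

Each map, and also $R_0$, acts as the identity on the other tensor factors. Their composition is the given term. Since $\sum_jA_j^2\le\delta I_m$, each of the $2M$ factors has norm at most $2\sqrt\delta$. ∎

Put $t_*=\sqrt{1-\delta^{2r}}$. We first dispose of the range $t>t_*$.

**Lemma 2.** *We have $D(Y)\le mD(\varepsilon)$. If $\delta\le1/2$, then $\int_{t_*}^1J(t)\,dt/t\le Cm\delta^r$.*

*Proof.* Realize $Y_t$ as $\sum_ju_j(t\varepsilon_j+s\gamma_j)$ with independent standard normal $\gamma_j$. If $e=\sum c_ju_j$ with $c\in\ell^2$, integration by parts shows that $\partial_e\log p_t(Y_t)$ is the conditional expectation, given $Y_t$, of $\sum c_j\varrho_j$. Here $\varrho_j$ is the score of $t\varepsilon_j+s\gamma_j$, and these scores are independent and centered. Taking $c_j=u_j\cdot e$, summing over an orthonormal basis and using (4) proves the first assertion.

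The same representation holds with the scores conditional on $T$, and with coefficients depending on $T$. Take $c_j=w_j1_{j\in T}+u_j\cdot z$ from Lemma 1, with $M=r$. For $t\ge1/2$, the scores with $j\in T$ have bounded variance. Hence
$$E\big(\partial_e\log p_t(Y_t)\big)^2\le C+C\delta^rI(t).$$
Here $I(t)$ is the largest Fisher information of $t\varepsilon^*+s\gamma_0$ when $\varepsilon^*$ has density $\chi$, $f_1$ or $f$. These three densities have finite variance and entropy, so $\int_{1/2}^1I(t)\,dt<\infty$ by de Bruijn's identity. Sum over a basis and integrate over $[t_*,1]$. ∎

From now on $\delta\le1/2$. In Lemmas 3 and 4 we assume $t\le t_*$, that is $s\ge\delta^r$, and all bounds are uniform in such $t$. Fix $i$, and put
$$\sigma=t|u_i|,\qquad W=Y_t-\sigma\varepsilon_ie_i.$$
For bounded measurable $\phi$, define the smooth function $\psi(x)=E\phi(W+xe_i)$.

**Lemma 3.** *For fixed integers $k,L\ge0$ and all $x,x'$ with $|x-x'|\le4$,*
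$$|\psi^{(k)}(x)|\le C\|\phi(W+x'e_i)\|_2+C\delta^L\|\phi\|_\infty.$$

*Proof.* Choose $\mathcal F$ with $i\notin\mathcal F$. If $t>1/2$, apply Lemma 1 to $e_i$ with $M=L+(k+2)r$. If $t\le1/2$, take $w=0$ and $z=e_i$. In both cases $P(|z|>2s)\le C\delta^{L+kr}$. Given $T$, the Gaussian summand alone bounds the $k$th derivative by $Cs^{-k}\|\phi\|_\infty$. So the event $|z|>2s$ contributes at most $C\delta^L\|\phi\|_\infty$.

On the complementary event, condition on $T$ and on $(\varepsilon_j)_{j\notin T}$. Let $B=((\varepsilon_j)_{j\in T},G)$, with product density $\Pi$, and let $\nu=(w/t,z/s)$. Then $|\nu|\le C$, and $\phi(W+xe_i)=\Gamma(B+x\nu)$ for a bounded function $\Gamma$ that does not depend on $x$. The conditional $k$th derivative equals
$$E[\Gamma(B+x\nu)\,Q],\qquad Q=\frac{(-\partial_\nu)^k\Pi}{\Pi}(B).$$
The variable $Q$ is a fixed polynomial in the variables $\partial_\nu^l\log\Pi(B)$, $1\le l\le k$. For $l=1$ this is a sum of independent centered variables whose coefficients have bounded $\ell^2$ norm. For $l\ge2$ the coefficients have bounded $\ell^1$ norm. Thus $EQ^4\le C$.

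Let $b=(x-x')\nu$ and
$$\Theta=\frac{\Pi(B+b)}{\Pi(B)}=\theta_G\prod_{j\in T}\theta_j,\qquad\theta_j=\frac{\chi(\varepsilon_j+b_j)}{\chi(\varepsilon_j)}.$$
The Gaussian factor satisfies $E\theta_G^{-2}\le C$. For each fixed $l\ge2$,
$$P(\theta_j<1/2)\le C\int\big|\chi^{1/l}(y+b_j)-\chi^{1/l}(y)\big|^l\,dy\le C|b_j|^l.$$
Taking $l=4L+2$ shows that the event $\mathcal A=\{\theta_j\ge1/2\text{ for all }j\in T\}$ has $P(\mathcal A^c)\le C\delta^{2L}$.

Next, for all $\theta\ge0$,
$$\theta^{-2}1_{\theta\ge1/2}\le1-4(\sqrt\theta-1)+C(\sqrt\theta-1)^2.$$
We also have
$$E\big(\sqrt{\theta_j}-1\big)^2\le2\big(1-E\sqrt{\theta_j}\big)=\int\Big(\sqrt{\chi(y+b_j)}-\sqrt{\chi(y)}\Big)^2dy\le Cb_j^2.$$
By independence, $E[\Theta^{-2}1_{\mathcal A}]\le C\prod_{j\in T}(1+Cb_j^2)\le C$. Therefore
$$\big|E[\Gamma(B+x\nu)Q1_{\mathcal A}]\big|^2\le E[\Gamma(B+x\nu)^2\Theta]\;E[Q^2\Theta^{-1}1_{\mathcal A}]\le C\,E\,\Gamma(B+x'\nu)^2.$$
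The event $\mathcal A^c$ contributes at most $C\delta^L\|\phi\|_\infty$. Averaging over the conditioning completes the proof. ∎

Let $H_k$ be the monic Hermite polynomials, and put
$$h_{i,k}=\frac{(-\partial_{e_i})^kp_t}{p_t}(Y_t)=s^{-k}E[H_k(e_i\cdot G)\mid Y_t].$$
Then
$$\|h_{i,k}\|_4\le Cs^{-k},\qquad E[h_{i,k}\,\phi(Y_t)]=E\psi^{(k)}(\sigma\varepsilon).\tag{5}$$

**Lemma 4.** *We have $\|h_{i,r-1}\|_2\le C$ and*
$$E\Big|\xi_t-\frac{\kappa_rt^r}{(r-1)!}\sum_i|u_i|^{r-1}h_{i,r-1}\,u_i\Big|^2\le t^2\,o(\Omega).$$
*Consequently $J(t)\le Ct^2\Omega$.*

*Proof.* From $\nabla\log p_t(Y_t)=-E[G\mid Y_t]/s$ we obtain
$$\xi_t=tE[Y\mid Y_t]+t^2\nabla\log p_t(Y_t)=t\sum_iu_i\big(E[\varepsilon_i\mid Y_t]-t|u_i|h_{i,1}\big).\tag{6}$$
Let $\varepsilon_i'=\varepsilon_i1_{|\varepsilon_i|\le\delta^{-1/2}}+\mu_0$, with $\mu_0$ chosen so that $E\varepsilon_i'=0$. Then $|\mu_0|\le C\delta^{(r-1)/2}$. The large values are removed from all terms of (6) at once, using
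$$E\Big|\sum_iu_i(\varepsilon_i-\varepsilon_i')\Big|^2\le m\,E\big[\varepsilon^2;|\varepsilon|>\delta^{-1/2}\big]=o(\Omega).\tag{7}$$
For fixed $i$, define
$$\Delta=E[\varepsilon_i'\mid Y_t]-\sigma h_{i,1}-\frac{\kappa_r\sigma^{r-1}}{(r-1)!}h_{i,r-1}.$$
By (3), (6) and (7), the stated expansion will follow from
$$\|\Delta\|_2\le C\sigma\delta^{(r-1)/2}.\tag{8}$$

*Step 1: a bound against test functions.* Write $[\phi]=\|\phi(Y_t)\|_2+\delta^L\|\phi\|_\infty$. Since $P(|\varepsilon|\le2)\ge3/4$, some $x'$ with $|x'|\le2\sigma$ satisfies $\|\phi(W+x'e_i)\|_2\le2\|\phi(Y_t)\|_2$. Lemma 3, applied first with this $x'$ and then with $x'=x$, gives
$$\sup_{|x|\le1}|\psi^{(k)}(x)|\le C[\phi],\qquad\|\psi^{(k)}(\sigma\varepsilon)\|_2\le C[\phi].\tag{9}$$
The event $\sigma|\varepsilon|>1$ has probability at most $\sigma^2$. Using the Cauchy–Schwarz inequality on this event and the mean value theorem off it, we get
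$$E|\psi^{(k)}(\sigma\varepsilon)-\psi^{(k)}(0)|\le C\sigma[\phi].\tag{10}$$

Let $\mathcal B=\{|\varepsilon|\le\delta^{-1/2}\}$, so that $P(\mathcal B^c)\le C\delta^{r-1}$. By (9), (10) and $E\varepsilon'=0$,
$$E[\varepsilon'\psi(\sigma\varepsilon)-\sigma\psi'(\sigma\varepsilon)]
=E\big[\varepsilon(\psi(\sigma\varepsilon)-\psi(0))-\sigma\psi'(\sigma\varepsilon);\mathcal B\big]+O\big(\sigma\delta^{(r-1)/2}[\phi]\big).$$
On $\mathcal B$ we have $\sigma|\varepsilon|\le1$. Since $r+1\le2r-2$, Taylor's formula turns the last expectation into
$$\sum_{k=1}^{r-1}\frac{\sigma^k\psi^{(k)}(0)}{k!}\,E\big[\varepsilon^{k+1}-k\varepsilon^{k-1};\mathcal B\big]+O(\sigma^r[\phi]).$$
The restriction to $\mathcal B$ can be removed, because
$$\sigma^kE[|\varepsilon|^{k+1};\mathcal B^c]\le C\sigma\delta^{r-2}\le C\sigma\delta^{(r-1)/2}.$$
The unrestricted expectations are zero for $k<r-1$ and equal $\kappa_r$ for $k=r-1$. Using (10) with $k=r-1$, and then (5), we conclude that
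$$|E[\Delta\,\phi(Y_t)]|\le C\sigma\delta^{(r-1)/2}[\phi].\tag{11}$$

*Step 2: a crude fourth moment bound.* We claim that
$$\|E[\varepsilon_i'\mid Y_t]\|_4\le C\delta^{-1/2}\sigma/s.$$
This is trivial if $\sigma>s$, so let $\sigma\le s$. Choose $x'$ as in Step 1, but for the $L^{4/3}$ norm. Shifting only $G$ and applying Hölder's inequality gives
$$|\psi(x)|+s|\psi'(x)|\le C\|\phi(Y_t)\|_{4/3}\qquad\text{for }|x|\le s.$$
Also $\|\psi(\sigma\varepsilon)\|_{4/3}\le\|\phi(Y_t)\|_{4/3}$ and $P(\sigma|\varepsilon|>s)\le C(\sigma/s)^4$. Hence
$$E|\psi(\sigma\varepsilon)-\psi(0)|\le C(\sigma/s)\|\phi(Y_t)\|_{4/3}.$$
Since $\varepsilon'$ is centered and $|\varepsilon'|\le2\delta^{-1/2}$, the claim follows by duality. Together with (5), it shows that $Z=\Delta/\sigma$ satisfies $\|Z\|_4\le C\delta^{-r^2}$.

*Step 3: conclusion.* Put $\Lambda=\delta^{-2r^2-r}$ and $L=2r^2+2r$. Then $E[Z^2;|Z|>\Lambda]\le C\delta^{2r}$. Apply (11) to $\phi(Y_t)=Z1_{|Z|\le\Lambda}$. The $L^2$ norm $y$ of this variable satisfies $y^2\le C\delta^{(r-1)/2}(y+\delta^r)$, which proves (8).

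The same truncation, applied to $h_{i,r-1}$ with (5) and (9), gives $\|h_{i,r-1}\|_2\le C$. The bound on $J(t)$ now follows from (3). ∎

Define
$$F(y)=\frac{\kappa_r}{(r-1)!}\sum_i|u_i|^{r-1}H_{r-1}(e_i\cdot y)\,u_i.$$
The identity $E[H_k(e_i\cdot G)H_k(e_j\cdot G)]=k!\,(e_i\cdot e_j)^k$ gives $E|F(G)|^2=r\tau^2$.

**Lemma 5.** *Fix $t\in(0,1)$. The vector $Y_t$ can be coupled with a standard Gaussian vector $G'$ so that $E|\xi_t-t^rF(G')|^2=o(\Omega)$.*

*Proof.* Constants may now depend on $t$. The inequalities of Talagrand (1996) and Gross (1975) give a coupling with $E|Y_t-G'|^2\le2D(Y_t)\le J(t)$. Put
$$\beta_i^2=E(e_i\cdot\xi_t)^2+E\big(e_i\cdot(Y_t-G')\big)^2.$$
By (3) and Lemma 4,
$$\frac1m\sum_i|u_i|^2\beta_i^2\le\frac{2J(t)}m\to0.\tag{12}$$

We show that $\|h_{i,k}-H_k(e_i\cdot G')\|_2\to0$ along any sequence of arrays and indices with $\beta_i\to0$. Let $U(y)=(e_i\cdot y)p_t(y)+\partial_{e_i}p_t(y)$. Then $\int|U|\le\beta_i$, and
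$$\frac{(-\partial_{e_i})^kU}{p_t}(Y_t)=(e_i\cdot Y_t)h_{i,k}-kh_{i,k-1}-h_{i,k+1}.\tag{13}$$
By (5), each derivative $\partial_{e_i}^kU$ is bounded in $L^1(\mathbb R^m)$. Taylor's formula gives
$$\|\partial_{e_i}U\|_1\le\frac2\eta\|U\|_1+\eta\|\partial_{e_i}^2U\|_1\qquad\text{for all }\eta>0.$$
Applying this successively to $U$ and its derivatives shows that they all tend to zero in $L^1$. So the right side of (13) tends to zero in probability.

Since $H_{k+1}(x)=xH_k(x)-kH_{k-1}(x)$, induction gives $h_{i,k}-H_k(e_i\cdot G')\to0$ in probability. The difference is bounded in $L^4$, so it also tends to zero in $L^2$. With (12) and Markov's inequality, this gives
$$\sum_i|u_i|^2\,\|h_{i,r-1}-H_{r-1}(e_i\cdot G')\|_2^2=o(m).$$
The lemma follows from (3) and Lemma 4. ∎

*Proof of part (i).* Take any sequence of arrays with $\delta\to0$. By Lemma 5, $(J(t)-rt^{2r}\tau^2)/\Omega\to0$ for each fixed $t$. By Lemma 4, this ratio is bounded in absolute value by $Ct^2$ for $t\le t_*$. Dominated convergence, Lemma 2 and (4) give $D(Y)=\tau^2/2+o(\Omega)$. For $\delta$ bounded away from zero, the boundedness of $\omega$ follows from $D(Y)\le mD(\varepsilon)$. ∎

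*Proof of part (ii).* Let $\ell$ be the density of $Y$ with respect to the standard Gaussian law. We use the following representation of Föllmer (1985); see also Lehec (2013). When $D(Y)<\infty$, the variables $Y_t$, $0<t\le1$, with $Y_1=Y$, can be realized on one space, with their given marginal laws, so that
$$\log\ell(Y_1)=\mathcal M+\frac V2,\qquad V=2\int_0^1|\xi_t|^2\,\frac{dt}t.$$
Here $\mathcal M$ is the terminal value of a continuous martingale that starts at zero and has total quadratic variation $V$. To obtain this, weight the law of a Brownian motion $\mathbf B$ by $\ell(\mathbf B_1)$, put $Y_t=\mathbf B_{t^2}/t$, and apply Girsanov's theorem.

We show that $V$ is concentrated. Given $\eta>0$, replace $H_{r-1}$ in the definition of $F$ by a Lipschitz function at Gaussian $L^2$ distance at most $\eta$. By (3), this changes $F(G)$ by at most $C\eta\sqrt\Omega$ in $L^2$, and the new map has Lipschitz constant at most $C_\eta\delta^{(r-2)/2}$. The Gaussian Poincaré inequality then gives $\operatorname{Var}|F(G)|=o(1+\Omega)$. By Lemma 5, for fixed $t$,
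$$E\big||\xi_t|^2-rt^{2r}\tau^2\big|=o(1+\Omega).$$
Integrating as in part (i), we obtain $E|V-\tau^2|=o(1+\Omega)=o(1+\tau^2)$.

Pass to a subsequence with $\tau\to\tau_0\in[0,\infty]$. If $\tau_0<\infty$, writing the martingale as a time-changed Brownian motion shows that $\log\ell(Y_1)$ converges in law to $N(\tau_0^2/2,\tau_0^2)$. If $\tau_0=\infty$, then $E\mathcal M^2=O(\tau^2)$, so $\log\ell(Y_1)\to\infty$ in probability. In both cases
$$\mathrm{TV}(Y)=E\big(1-1/\ell(Y_1)\big)_+\to2\Phi(\tau_0/2)-1.\qquad∎$$

### 5.2 Proof of Proposition 1

We use two elementary facts, here and in Section 5.3.

**(a)** Suppose $\|\sum_kc_kf_k\|_2^2\ge c\sum_kc_k^2$ for all coefficients $c_k$. Then the projection kernel $K$ of the span of $f_1,\dots,f_m$ satisfies
$$K(x,x)\le c^{-1}\sum_kf_k(x)^2,\qquad K(x,y)^2\le K(x,x)K(y,y).$$

**(b)** If two kernels $K$ and $K'$ are bounded by $C$ and have squared $L^2(\mathbb R^2)$ norms at most $m$, then
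$$\Big|\iint(K^r-K'^r)\Big|\le C'\sqrt m\,\|K-K'\|_2.$$

For $0\le d\le1/2$, $0<x<1$ and $0<|\theta|\le\pi$, put
$$Z_\theta(x)=\sum_{k\ge0}g(x-k)e^{\mathrm ik\theta},\qquad\bar Z_\theta=\int_0^1Z_\theta(x)\,dx,\qquad\zeta_\theta=\frac{Z_\theta}{\|Z_\theta\|},$$
where $\|\cdot\|$ is the norm of $L^2(0,1)$. For $k\ge1$ the coefficients decrease to zero, uniformly in $x$ and $d$. So the series converges and is continuous in $d$. Since $g$ has total variation 2, we have $|Z_\theta-\bar Z_\theta|\le2$. Also
$$\|Z_\theta\|\ge\Big|\int_{\mathbb R}g(x)e^{-\mathrm i\theta x}dx\Big|=\Gamma(1+d)\,\frac{|1-e^{\mathrm i\theta}|}{|\theta|^{1+d}}\ge c|\theta|^{-d}.$$
Hence $\zeta_\theta(x)$ is bounded uniformly in $x$, $\theta$ and $d$.

Let $d<1/2$. The map $f\mapsto\sum_kf(x-k)e^{\mathrm ik\theta}$ is unitary from $L^2(\mathbb R)$ onto $L^2(dx\,d\theta/2\pi)$. It turns translation by $l$ into multiplication by $e^{-\mathrm il\theta}$. Therefore (a) applies to the translates of $g$, and $K_m$ is bounded uniformly in $m$. It also follows that the closed span of all integer translates of $g$ has the bounded projection kernel
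$$K_\infty(x-k,y-l)=\frac1{2\pi}\int_{-\pi}^{\pi}\zeta_\theta(x)\overline{\zeta_\theta(y)}\,e^{-\mathrm i(k-l)\theta}\,d\theta,\qquad 0<x,y<1.$$
In particular $\int_0^1K_\infty(x,x)\,dx=1$. By the reproducing property and (a),
$$\iint\big(K_m(x,y)-1_{[0,m]}(x)K_\infty(x,y)\big)^2dx\,dy=2\int_{-\infty}^0K_m(x,x)\,dx\le C\sum_{k=0}^{m-1}\int_{-\infty}^{-k}g^2=o(m).$$
By (b), $C_{r,m}(d)$ converges to
$$C_r(d)=\int_0^1\!\!\int_{\mathbb R}K_\infty(x,y)^r\,dy\,dx=E\Big|\int_0^1\zeta_{\theta_1}(x)\cdots\zeta_{\theta_r}(x)\,dx\Big|^2.\tag{14}$$
Here $\theta_1,\dots,\theta_{r-1}$ are independent and uniform on the circle, and $\theta_r=-(\theta_1+\dots+\theta_{r-1})$.

The number $mC_{r,m}(d)$ is the squared Hilbert–Schmidt norm of the form $(f_1,\dots,f_r)\mapsto\int f_1\cdots f_r$ on the range of $K_m$. It is therefore at least $C_{r,1}(d)>0$.

The last expression in (14) is continuous on $[0,1/2]$ by dominated convergence, and it equals 1 at $d=0$. If $d>0$, then $|\bar Z_\theta|\to\infty$ as $\theta\to0$. So $\zeta_\theta$ is uniformly close to a constant of modulus one for small $\theta$, and (14) is positive.

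Finally let $d\to0$, and put $y=1-x$. Let $f_0$ be the centered version on $(0,1)$ of $\log y$. For $k\ge1$, let $f_k$ be the centered version of $\log(1+1/(y+k-1))$. For $k\ge2$, the oscillation of $g(x-k)$ on $(0,1)$ is at most $Cdk^{-3/2}$. Hence, uniformly in $\theta$,
$$\frac{Z_\theta-\bar Z_\theta}{d}\to\sum_{k\ge0}f_ke^{\mathrm ik\theta}\qquad\text{in }L^r(0,1).$$
The lower bound on $\|Z_\theta\|$ shows that $|\bar Z_\theta|$ is bounded below for small $d$. Summation by parts gives $\bar Z_\theta\to1$ for $\theta\ne0$. Thus $Z_\theta=\bar Z_\theta(1+\rho_\theta)$, where $\int_0^1\rho_\theta=0$ and $\rho_\theta/d$ converges boundedly in $L^r(0,1)$ to the series above.

The variable under the expectation in (14) is then
$$1+2\,\mathrm{Re}\sum_{j<l}\int_0^1\rho_{\theta_j}\rho_{\theta_l}-\sum_j\|\rho_{\theta_j}\|^2+O(d^3).$$
The $\theta_j$ are pairwise independent because $r\ge3$, and $\|f_0\|=1$. Taking expectations gives
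$$C_r(d)=1+d^2\big(r(r-1)-r(1+v)\big)+o(d^2),\qquad v=\sum_{k\ge1}\|f_k\|^2.$$

To bound $v$, let $\mu_k=\int_{k-1}^k\log(1+1/y)\,dy$. Then $\mu_1=2\log2$, and $\mu_k\ge1/k$ by Jensen's inequality. Since $\int_0^\infty\log^2(1+1/y)\,dy=\pi^2/3$,
$$v=\frac{\pi^2}3-\sum_{k\ge1}\mu_k^2\le\frac{\pi^2}6+1-4\log^22<0.73.\qquad∎$$

### 5.3 Proof of Theorem 2

Constants may now depend on $(a_i)$. Take $\mu=0$, put $a_i=0$ for $i<0$, and let $b(j)=\sum_{t=1}^qa_{t-j}$. Then $S_{k+1}=\sum_jb(j-kq)\varepsilon_j$. Define
$$g_q(x)=\frac{b(\lceil qx\rceil)}{a_*q^d},$$
where $a_*=\sum a_i$ if $d=0$ and $a_*=c_0/d$ if $d>0$. We have
$$\|g_q-g\|_2\to0,\qquad\sup_x\sum_kg_q(x-k)^2\le C.\tag{15}$$
For $d>0$, this follows from pointwise convergence and the bound $|g_q(x)|\le C(1+|x|)^{d-1}$. For $d=0$, it follows from $g_q=a_*^{-1}\sum_ia_i1_{(0,1]}(\cdot+i/q)$ and the summability of $(a_i)$.

Restrict the spectral formula for the variance to $|\lambda|\le\pi/q$. By (2), for large $q$ and all $m$,
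$$\operatorname{Var}\Big(\sum_kc_kS_{k+1}\Big)\ge c\int_{-\pi/q}^{\pi/q}|\lambda|^{-2d}\,\frac{\sin^2(q\lambda/2)}{\sin^2(\lambda/2)}\Big|\sum_kc_ke^{\mathrm ikq\lambda}\Big|^2d\lambda\ge c'q^{1+2d}\sum_kc_k^2.$$
Equivalently,
$$\Big\|\sum_kc_kg_q(\cdot-k)\Big\|_2^2\ge c\sum_kc_k^2.\tag{16}$$

Let $K_{m,q}$ be the projection kernel of the span of $g_q(\cdot-k)$, $0\le k<m$. By (a), (15) and (16), it is bounded uniformly in $m$ and in large $q$. Write $Y=\operatorname{Cov}(S)^{-1/2}S=\sum_ju_j\varepsilon_j$. Then
$$u_i\cdot u_j=q^{-1}K_{m,q}(i/q,j/q).$$
So (1) holds with $\delta=C/q$, and
$$\sum_{i,j}(u_i\cdot u_j)^r=q^{2-r}\iint K_{m,q}^r.$$

Let $P$ and $P'$ be the projections with kernels $K_{m,q}$ and $K_m$. Both have rank $m$. By (16),
$$\|K_{m,q}-K_m\|_2^2=2\|(I-P')P\|_{HS}^2\le C\sum_{k=0}^{m-1}\|(I-P')g_q(\cdot-k)\|_2^2\le Cm\|g_q-g\|_2^2.$$
By (b) and (15), uniformly in $m$,
$$\tau^2=\frac{\kappa_r^2}{r!}\,\frac{m}{q^{r-2}}\big(C_{r,m}(d)+o(1)\big).$$
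Proposition 1 gives $\inf_mC_{r,m}(d)>0$, so $m\delta^{r-2}=O(\tau^2)$. Since $D(S)=D(Y)$ and $\mathrm{TV}(S)=\mathrm{TV}(Y)$, both assertions follow from Theorem 1. ∎

## References

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli* 22, 2442–2485.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14, 336–342.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Ann. Probab.* 41, 2479–2512.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.* 2018, 588–606. arXiv:1509.03258.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319, 1–16.

Courtade, T. A., Fathi, M. and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.* 55, 777–790.

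Davydov, Y. (1970). The invariance principle for stationary processes. *Theory Probab. Appl.* 15, 487–498.

Eldan, R., Mikulincer, D. and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48, 2494–2524.

Faÿ, G. (2010). Moment bounds for non-linear functionals of the periodogram. *Stochastic Process. Appl.* 120, 983–1009. arXiv:0807.5096.

Faÿ, G., Moulines, E. and Soulier, P. (2004). Edgeworth expansions for linear statistics of possibly long-range-dependent linear processes. *Statist. Probab. Lett.* 66, 275–288.

Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, Lecture Notes in Control and Information Sciences 69, 156–163. Springer.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97, 1061–1083.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 885–899.

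Mardia, K. V. (1970). Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 519–530.

Nasari, M. M. and Ould-Haye, M. (2020). A consistent estimator for skewness of partial sums of dependent data. arXiv:2005.10973.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 587–600.

Unser, M. and Blu, T. (2000). Fractional splines and wavelets. *SIAM Rev.* 42, 43–67.

Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* 39, 1723–1728.
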